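# A Sharp Multipoint Minimax Theorem for Extended Real-Valued Convex–Concave Functions Semicontinuous in One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be compact and convex, let $Y\subset\mathbb R^m$ be convex, and let $a:X\times Y\to[-\infty,+\infty]$ be quasiconvex and lower semicontinuous in $x$ and quasiconcave in $y$. The minimax equality may fail, even when $a$ is convex–concave. We prove that
$$\min_{x_1,\dots,x_l}\ \sup_{y}\ \min_i a(x_i,y)\ \le\ \sup_{y_1,\dots,y_k}\ \min_x\ \max_j a(x,y_j)\qquad\text{whenever } kl>m,$$
and that the condition $kl>m$ is optimal for all $k,l,m$. The result follows from a topology-free theorem, in which $y$ on the left runs over finite sets and a hereditary intersection property is assumed. We also characterize, with no topological assumptions, the quasiconvex–quasiconcave functions that satisfy the minimax equality on all products of convex subsets.

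**Keywords** Minimax theorems · Extended real-valued functions · Abstract convexity · Intersection property · Helly's theorem

**Mathematics Subject Classification** 49K35 · 49J35 · 52A01 · 52A35

## 1 Introduction

For a real-valued convex–concave function, the theorems of Kneser [1] and Fan [2] give the minimax equality under compactness and semicontinuity in just one variable. This is no longer true when both infinite values are allowed. Sion's theorem [3] does apply to such functions, but it needs semicontinuity in both variables.

Syga [4] asked when the equality holds for extended real-valued functions that may be neither proper nor semicontinuous. She characterized it by an intersection property of minorants of two sections $a(\cdot,y_1)$, $a(\cdot,y_2)$, and gave a convex–concave function on $\mathbb R\times\mathbb R$ for which it fails. Ghitri and Hantoute [5] proved a minimax inequality for extended real-valued functions in which one side is restricted to the proper, lower semicontinuous, convex sections. Perchet and Vigeral [6] removed semicontinuity for bounded functions when one of the sets is bounded and finite-dimensional.

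We determine what remains of the Kneser–Fan theorem when all sections are kept. The loss is measured by allowing $l$ points on the minimizing side and $k$ points on the maximizing side. Such values occur in the theory of convex games [7] and in robust optimization [8]. The familiar Helly-type bounds use one point on one side and the dimension plus one on the other. We show that the relevant quantity is the *product* $kl$. It has to exceed the dimension $m$ of the variable in which no regularity is assumed, so $\lfloor\sqrt m\rfloor+1$ points on each side suffice (Theorems 5.2 and 5.3). The bound is exact (Theorem 6.1). Sion's theorem corresponds to $m=0$, and a version with several functions contains the colorful Helly theorem.

We then turn to the equality itself, for quasiconvex–quasiconcave functions on arbitrary convex sets. It holds on all products of convex subsets if and only if an inequality on pairs of segments holds and a convex form of Wald's larger number game [9] is absent (Theorem 7.3). This is a pure-strategy counterpart of Holzman's theorem on mixed extensions of win–lose games [10], which strengthens a result of Hanneke, Livni and Moran. Earlier geometric approaches to the quasiconvex case include [11, 12].

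## 2 Preliminaries

Throughout, $X$ is a nonempty set, $Y$ is a nonempty convex subset of a real vector space, and $a:X\times Y\to\overline{\mathbb R}:=[-\infty,+\infty]$. The numbers $k,l$ are positive integers, and levels $\alpha,\beta,\dots$ are real. A polytope is the convex hull of a nonempty finite set.

A function $f$ is *convex* if its epigraph is convex, and *quasiconvex* if $f(w)\le\max\{f(u),f(v)\}$ for $w\in[u,v]$. It is (quasi)concave if $-f$ is (quasi)convex. Convex functions are quasiconvex, and the converse holds for functions taking only the values $\pm\infty$. We abbreviate lower and upper semicontinuous to lsc and usc.

Put
$$U_l(a):=\inf_{x_1,\dots,x_l\in X}\ \sup_{y\in Y}\ \min_i a(x_i,y),\qquad L_k(a):=\sup_{y_1,\dots,y_k\in Y}\ \inf_{x\in X}\ \max_j a(x,y_j).$$
The minimax equality is the statement $U_1(a)\le L_1(a)$. For $a(x,y)=x+y$ on $\mathbb R\times\mathbb R$ we have $U_l=+\infty$ and $L_k=-\infty$ for all $k,l$. In the absence of compactness we therefore use
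$$U_l^{f}(a):=\sup_{G}\ \inf_{x_1,\dots,x_l\in X}\ \max_{y\in G}\ \min_i a(x_i,y),$$
where $G$ runs over the nonempty finite subsets of $Y$. The finite intersection property in $X^l$ gives
$$U_l^f(a)=U_l(a)\quad\text{if $X$ is compact and every $a(\cdot,y)$ is lsc.}\tag{1}$$

We use Helly's theorem, Brouwer's fixed point theorem, and the following result. Its extended real-valued form follows by composing with $\arctan$.

**Theorem 2.1** (Sion [3]) *Let $X,Y$ be convex subsets of Hausdorff topological vector spaces, with $X$ compact. If $a$ is quasiconvex and lsc in $x$, and quasiconcave and usc in $y$, then $\min_x\sup_y a=\sup_y\min_x a$.*

## 3 Hereditary Intersection Property

For a level $\alpha$ and a finite set $T\subset Y$, write
$$Z(T):=\{x\in X: a(x,y)<\alpha\text{ for all }y\in T\}.$$

**Definition 3.1** The function $a$ has the *hereditary intersection property at the level* $\alpha$ if, for all $u,v\in Y$ and every finite $T\subset Y$ meeting $[u,v]$,
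$$Z(T\cup\{u\})\neq\emptyset\ \text{ and }\ Z(T\cup\{v\})\neq\emptyset\quad\Longrightarrow\quad Z(T\cup\{u,v\})\neq\emptyset.\tag{2}$$
If no level is mentioned, the property is required at every level.

Equivalently, if the level sets of $a(\cdot,u)$ and $a(\cdot,v)$ are disjoint within a set $Z(T)$, then within that set the level set of each intermediate section misses one of them. This is the pattern of the intersection property in [4, Definition 2.1], imposed on all the sets $Z(T)$. It is also a form, for collinear triples, of Simons' pseudoconnectedness [13].

**Proposition 3.1** *Let $a$ be quasiconcave in $y$. Each of the following conditions implies the hereditary intersection property.*

*(a) For all $x_0,x_1\in X$ there is $p:[0,1]\to X$ with $p(0)=x_0$, $p(1)=x_1$ and $a(p(t),y)\le\max\{a(x_0,y),a(x_1,y)\}$ for all $t,y$, such that the functions $a(p(\cdot),y)$ are all lsc or all usc.*

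*(b) $X\subset\mathbb R^n$, and every set $\{x:a(x,y)<\alpha\}$ is convex and open in its affine hull.*

**Proof** Let $T$ meet $[u,v]$, and take $x_0\in Z(T\cup\{u\})$ and $x_1\in Z(T\cup\{v\})$.

(a) Choose $\beta<\alpha$ such that these two memberships still hold at the level $\beta$. Then $a(p(t),y)<\beta$ for all $t$ and all $y\in T$. By quasiconcavity, the nonempty sets $\{t:a(p(t),u)<\beta\}$ and $\{t:a(p(t),v)<\beta\}$ cover $[0,1]$. In the usc case they are open, so they meet. In the lsc case the larger sets defined by $\le\beta$ are closed, so they meet. Either way, (2) holds.

(b) We may assume $x_0\ne x_1$. Each level set meets the line through $x_0,x_1$ in an open interval or in at most one point. Hence $Z(T)$ meets this line in an open interval. If (2) failed, the level sets of $u$ and $v$ would partition this interval into two sets, each an open interval or a point. That is impossible. ∎

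**Example 3.1**

1. Condition (a) holds if $X$ is convex and $a$ is quasiconvex in $x$ and lsc on segments of $X$. The same is true with usc in place of lsc, which covers all real-valued convex functions.

2. Let every $a(\cdot,y)$ be $\Phi$-convex, that is, a supremum of members of a class $\Phi$. Then (a) holds if any $x_0,x_1$ are joined by a map $p$ such that each $\varphi\circ p$, $\varphi\in\Phi$, is lsc and at most $\max\{\varphi(x_0),\varphi(x_1)\}$. For instance, $\Phi$ may be any class of continuous nondecreasing functions on $\mathbb R^n_+$: use the broken line through the coordinatewise minimum of $x_0$ and $x_1$.

3. The function of [4, Example 7.1] equals $-\infty$ when $x,y\in\mathbb R$ are both negative or both nonnegative, and $+\infty$ otherwise. Here $Z(T)\neq\emptyset$ exactly when $T$ lies in one of these two half-lines. Thus (2) holds, although $L_1=-\infty$ and $U_1^f=+\infty$.

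## 4 Auxiliary Lemmas

The first lemma replaces the set $X$, which carries no structure, by a finite simplicial complex with contractible level sets.

Let $a$ be quasiconcave in $y$. Fix a level $\alpha$ and a finite set $V\subset Y$. Call $C\subset V$ *$V$-convex* if $V\cap[u,v]\subset C$ whenever $u,v\in C$. The sets
$$V_x:=\{y\in V:a(x,y)\ge\alpha\},\qquad x\in X,$$
are $V$-convex. For $T\subset V$, define
$$\mathcal P_T:=\{C\subset V\setminus T:\ C\text{ is $V$-convex and }C\supset V_x\text{ for some }x\in X\}.$$
Then $\mathcal P_T\ne\emptyset$ if and only if $Z(T)\ne\emptyset$. Let $|\mathcal P_T|$ be the order complex of $\mathcal P_T$. Its points are the probability vectors on $\mathcal P_T$ whose support is a chain under inclusion. The complex $|\mathcal P_\emptyset|$ is a cone with apex $V$, so it is contractible.

**Lemma 4.1** *If $a$ has the hereditary intersection property at the level $\alpha$, then $|\mathcal P_T|$ is contractible for every $T\subset V$ with $Z(T)\neq\emptyset$.*

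**Proof** We use induction on the size of $V\setminus T$. If $V\setminus T$ is $V$-convex, in particular if it is empty, it is the greatest element of $\mathcal P_T$. Then $|\mathcal P_T|$ is a cone.

Otherwise there are $u,v\in V\setminus T$ such that $T$ meets $[u,v]$. No member of $\mathcal P_T$ contains both $u$ and $v$. Applying this to the largest member of each chain, we obtain
$$|\mathcal P_T|=|\mathcal P_{T\cup\{u\}}|\cup|\mathcal P_{T\cup\{v\}}|,\qquad |\mathcal P_{T\cup\{u\}}|\cap|\mathcal P_{T\cup\{v\}}|=|\mathcal P_{T\cup\{u,v\}}|.$$
If one of the two subcomplexes is empty, the induction hypothesis applies to the other. If both are nonempty, so is their intersection, by (2). All three are then contractible by induction. A union of two contractible subcomplexes with contractible intersection is contractible. ∎

**Lemma 4.2** *Let $G\subset\mathbb R^m$ be finite and nonempty, and let $Q=\operatorname{conv}G$. There are a triangulation $\Sigma$ of $Q$, with vertex set $W$, and a finite set $V$ with $G\cup W\subset V\subset Q$, such that:*

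*(a) for every $S\subset G$, the set $\operatorname{conv}S$ is a union of simplices of $\Sigma$;*

*(b) $W$ can be labeled by $0,\dots,m$ so that the vertices of each simplex have distinct labels;*

*(c) $W\cap\operatorname{conv}(C\cap G)\subset C$ for every $V$-convex set $C$.*

**Proof** Write each $\operatorname{conv}S$ as a finite intersection of closed half-spaces. The bounding hyperplanes cut $Q$ into a polytopal complex in which every $\operatorname{conv}S$ is a subcomplex. Let $\Sigma$ be its barycentric subdivision, and label the barycenter of a cell by the dimension of that cell. This gives (a) and (b).

For each $S\subset G$ and $w\in W\cap\operatorname{conv}S$, fix a convex combination $w=\sum_{j=1}^r\lambda_js_j$ with $s_j\in S$ and $\lambda_j>0$. Put
$$w_i:=\Big(\sum_{j\le i}\lambda_j\Big)^{-1}\sum_{j\le i}\lambda_js_j .$$
Let $V$ consist of $G$, $W$ and all these points. We have $w_1=s_1$, $w_{i+1}\in[w_i,s_{i+1}]$ and $w_r=w$. So a $V$-convex set containing $S$ contains $w$, which proves (c). ∎

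## 5 Main Results

We begin with a statement for several functions. The grouping of labels in its proof is the device behind the classical dimension–connectivity estimate for the Schwarz genus [14]. Lemmas 4.1 and 4.2 allow us to use it without continuity in either variable.

**Theorem 5.1** *Let $Y\subset\mathbb R^m$ be convex, let $\alpha\in\mathbb R$, and let $k_1,\dots,k_l$ be positive integers with $k_1+\dots+k_l>m$. For $i=1,\dots,l$, let $X_i$ be a nonempty set and let $a_i:X_i\times Y\to\overline{\mathbb R}$ satisfy the following:*

- *$a_i$ is quasiconcave in $y$;*
- *$k_i=1$, or $a_i$ has the hereditary intersection property at the level $\alpha$;*
- *for all $y_1,\dots,y_{k_i}\in Y$ there is $x\in X_i$ with $\max_j a_i(x,y_j)<\alpha$.*

*Then for every finite $G\subset Y$ there are $x_i\in X_i$ such that $\min_i a_i(x_i,y)<\alpha$ for all $y\in G$.*

**Proof** Suppose the conclusion fails for $G$. Take $Q,\Sigma,W,V$ from Lemma 4.2, and let $\mathcal P^i_T$ be the families associated with $a_i$ and $V$. Divide the $m+1$ labels into $l$ groups, the $i$th of size at most $k_i$. This gives a partition $W=W_1\cup\dots\cup W_l$ such that each simplex of $\Sigma$ has at most $k_i$ vertices in $W_i$.

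*Step 1: maps out of $Q$.* Let $\Sigma'$ be the barycentric subdivision of $\Sigma$. Its simplices correspond to chains $\sigma_0\subset\dots\subset\sigma_r$ of simplices of $\Sigma$. For $w\in W$, let $D_w$ be the union of those simplices of $\Sigma'$ for which $w$ is a vertex of $\sigma_0$. The subcomplexes $D_w$ cover $Q$. If $y\in D_w$, then $w$ is a vertex of the smallest simplex of $\Sigma$ containing $y$.

We construct continuous maps $g_i:Q\to|\mathcal P^i_\emptyset|$ such that
$$g_i(D_w)\subset|\mathcal P^i_{\{w\}}|\qquad\text{for all }w\in W_i.\tag{3}$$

If $k_i=1$, the sets $D_w$, $w\in W_i$, are disjoint. Send each to a point of the nonempty complex $|\mathcal P^i_{\{w\}}|$, and extend to $Q$ using the contractibility of $|\mathcal P^i_\emptyset|$.

If $k_i>1$, put $T(\rho):=\{w\in W_i:\rho\subset D_w\}$ for $\rho\in\Sigma'$. This set has at most $k_i$ elements, so $|\mathcal P^i_{T(\rho)}|$ is contractible by Lemma 4.1. If $\rho'$ is a face of $\rho$, then $T(\rho')\supset T(\rho)$, and hence $|\mathcal P^i_{T(\rho')}|\subset|\mathcal P^i_{T(\rho)}|$. We can therefore define $g_i$ by induction on the dimension of $\rho$, each time extending from the boundary of $\rho$ within $|\mathcal P^i_{T(\rho)}|$. This gives (3).

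*Step 2: a map back to $Q$.* Let $C_i\in\mathcal P^i_\emptyset$ for $i=1,\dots,l$. Each $C_i$ contains a set $\{y\in V:a_i(x_i,y)\ge\alpha\}$ with $x_i\in X_i$. Since the conclusion fails, we can choose
$$q(C_1,\dots,C_l)\in G\cap C_1\cap\dots\cap C_l.$$
For $p_i\in|\mathcal P^i_\emptyset|$, define
$$h(p_1,\dots,p_l):=\sum_{C_1,\dots,C_l}p_1(C_1)\cdots p_l(C_l)\,q(C_1,\dots,C_l)\in Q.$$
The map $h$ is continuous. If $C$ is the largest set in the support of some $p_i$, then
$$h(p_1,\dots,p_l)\in\operatorname{conv}(C\cap G).\tag{4}$$

*Step 3: a fixed point.* By Brouwer's theorem there is $y\in Q$ with $y=h(g_1(y),\dots,g_l(y))$. Choose $i$ and $w\in W_i$ with $y\in D_w$. Let $C$ be the largest set in the support of $g_i(y)$. By (3), $w\notin C$.

By (4), $y\in\operatorname{conv}(C\cap G)$. By Lemma 4.2(a), this polytope contains the smallest simplex of $\Sigma$ containing $y$, and hence its vertex $w$. Lemma 4.2(c) now gives $w\in C$, a contradiction. ∎

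**Remark 5.1** The case $k_1=\dots=k_{m+1}=1$ is Lovász's colorful Helly theorem (see [15]). Let $X_i$ be a finite family of convex sets with empty intersection, and let $a_i(B,\cdot)$ be $+\infty$ on $B$ and $-\infty$ elsewhere. Take $G$ to meet every nonempty intersection $B_1\cap\dots\cap B_{m+1}$ with $B_i\in X_i$. Theorem 5.1 shows that one of these intersections is empty.

**Theorem 5.2** *Let $X$ be a nonempty set and let $Y\subset\mathbb R^m$ be convex. Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconcave in $y$ and have the hereditary intersection property. Then*
$$U_l^f(a)\le L_k(a)\qquad\text{whenever }kl>m.$$

**Proof** Let $\alpha>L_k(a)$. Theorem 5.1, with all $a_i=a$ and all $k_i=k$, gives $U_l^f(a)\le\alpha$. ∎

In the next theorem both spaces may be infinite-dimensional. The number $m$ counts the directions in which semicontinuity in $y$ is missing.

**Theorem 5.3** *Let $X$ be a compact convex subset of a Hausdorff topological vector space. Let $Y$ be a convex subset of a real vector space $E$, and let $\pi:E\to\mathbb R^m$ be linear, $m\ge0$. Assume that $a:X\times Y\to\overline{\mathbb R}$ satisfies the following:*

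- *every $a(\cdot,y)$ is quasiconvex and lsc;*
- *every $a(x,\cdot)$ is quasiconcave, and is usc on each segment of $Y$ on which $\pi$ is constant.*

*Then $U_l(a)\le L_k(a)$ whenever $kl>m$. In particular, for $Y\subset\mathbb R^m$ no semicontinuity in $y$ is needed.*

**Proof** For $z\in\pi(Y)$, let $Y_z:=Y\cap\pi^{-1}(z)$ and $b(x,z):=\sup_{y\in Y_z}a(x,y)$. The function $b$ is quasiconvex and lsc in $x$. It is quasiconcave in $z$, since $\{b(x,\cdot)>\alpha\}=\pi(\{a(x,\cdot)>\alpha\})$. By (1), Proposition 3.1 and Theorem 5.2,
$$U_l(a)\le U_l(b)=U_l^f(b)\le L_k(b).$$
It remains to prove $L_k(b)\le L_k(a)$.

We claim that a compact convex set $K\subset X$ disjoint from $\{b(\cdot,z)\le\alpha\}$ is disjoint from $\{a(\cdot,y)\le\alpha\}$ for some $y\in Y_z$. We may assume $K\neq\emptyset$. By compactness there is a finite $G\subset Y_z$ with $\max_{y\in G}a(\cdot,y)>\alpha$ on $K$. A convex subset of $\operatorname{conv}G$ that is closed along segments is closed, so each $a(x,\cdot)$ is usc on $\operatorname{conv}G$. Theorem 2.1 on $K\times\operatorname{conv}G$ proves the claim.

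Let $\alpha<L_k(b)$. There are $z_1,\dots,z_k$ for which the sets $\{b(\cdot,z_j)\le\alpha\}$ have empty intersection. By the claim, we can replace them one at a time by sets $\{a(\cdot,y_j)\le\alpha\}$, keeping the intersection empty. Hence $L_k(a)\ge\alpha$. ∎

**Remark 5.2**

1. For $l=1$, Theorem 5.3 gives an exact formula, whatever the dimension of $X$:
$$\min_x\sup_y a(x,y)=\sup_{y_0,\dots,y_m}\min_x\max_j a(x,y_j).$$

2. The roles of the variables can be exchanged. Let $a:\mathbb R^n\times Y\to\overline{\mathbb R}$ be convex in $x$, possibly improper and not lsc. Let $Y$ be compact and convex, and let $a$ be concave and usc in $y$. Applying Theorem 5.3 to $(y,x)\mapsto-a(x,y)$ gives $U_l(a)\le L_k(a)$ whenever $kl>n$.

## 6 Sharpness

The following example uses the first nonzero coordinate of $y$. It is suggested by the lexicographic functions of Martínez-Legaz and Singer [16], which are used in [4, Section 6].

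**Example 6.1** Let $k\le n$ and $N:=kl\le m$. For $i=1,\dots,N+1$, consider the hyperplane
$$H_i:=\{(\xi_1,\dots,\xi_n)\in\mathbb R^n:\ i^k+\xi_k i^{k-1}+\dots+\xi_2 i+\xi_1=0\}.$$
A monic polynomial of degree $k$ has at most $k$ roots, and any $k$ roots can be prescribed. So any $k$ of these hyperplanes meet, and no $k+1$ do. Let $X$ be a closed ball meeting every intersection of $k$ of them.

For $y=(\eta_1,\dots,\eta_m)\in\mathbb R^m_+$, let $\iota(y)$ be the least $i\le N$ with $\eta_i>0$. If there is none, let $\iota(y)=N+1$. On $X\times\mathbb R^m$ define
$$a(x,y):=\begin{cases}+\infty&\text{if }y\in\mathbb R^m_+\text{ and }x\notin H_{\iota(y)},\\-\infty&\text{otherwise.}\end{cases}$$

The set $\{a(\cdot,y)=-\infty\}$ is closed and convex, so $a(\cdot,y)$ is convex and lsc. For $y,y'\in\mathbb R^m_+$ and $0<t<1$ we have
$$\iota(ty+(1-t)y')=\min\{\iota(y),\iota(y')\}.$$
Thus $\{a(x,\cdot)=+\infty\}$ is convex, and $a(x,\cdot)$ is concave.

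Any $k$ of the hyperplanes meet in $X$, so $L_k(a)=-\infty$. Any $l$ points lie on at most $N$ of the $N+1$ hyperplanes. Since $\iota$ takes all its values on $\{e_1,\dots,e_N,0\}$, we get $U_l^f(a)=+\infty$.

**Theorem 6.1** *For positive integers $n,m,k,l$, the following conditions are equivalent:*

*(i) $U_l(a)\le L_k(a)$ for every nonempty compact convex $X\subset\mathbb R^n$ and every $a:X\times\mathbb R^m\to\overline{\mathbb R}$ that is convex and lsc in $x$ and concave in $y$;*

*(ii) $k>n$ or $kl>m$.*

**Proof** If $kl>m$, apply Theorem 5.3. If $k>n$ and $\alpha>L_k(a)$, any $n+1$ of the compact convex sets $\{a(\cdot,y)\le\alpha\}$ meet. Helly's theorem then gives $U_l(a)\le U_1(a)\le\alpha$. If (ii) fails, Example 6.1 contradicts (i). ∎

**Remark 6.1** The hereditary intersection property cannot be omitted from Theorem 5.2. Given $k$ and $m$, take Example 6.1 with $(m,km,m,k)$ in place of $(n,m,k,l)$, and put $a'(y,x):=-a(x,y)$. This function is convex–concave, and its second variable ranges over a ball in $\mathbb R^m$. We have $L_k(a')=-U_k(a)=-\infty$. Testing on the finitely many intersection points of $m$ hyperplanes gives $U_m^f(a')=+\infty$.

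## 7 Minimax Theorems Without Semicontinuity

For convex sections, a qualification condition on the domains can replace semicontinuity altogether.

**Theorem 7.1** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be convex, and let $a:X\times Y\to\overline{\mathbb R}$ be convex in $x$ and quasiconcave in $y$. Let $R_y$ be the relative interior of $\{x:a(x,y)<+\infty\}$. If any $\max\{k,3\}$ of the sets $R_y$ have a common point and $kl>m$, then $U_l^f(a)\le L_k(a)$.*

**Proof** Let $b(x,y):=a(x,y)$ for $x\in R_y$, and $b(x,y):=+\infty$ otherwise. A convex function is usc on the relative interior of its domain [17, Theorems 7.2 and 10.1]. So the sets $\{b(\cdot,y)<\alpha\}$ are convex and relatively open.

We show that $b$ is quasiconcave in $y$. Let $w\in[u,v]$ and $b(x,w)<\beta<\alpha$. Take $z\in R_u\cap R_v\cap R_w$, and put $x_s:=x+s(x-z)$. For small $s>0$ we have $x_s\in R_w$ and $a(x_s,w)<\beta$. Exchanging $u$ and $v$ if necessary, we get $a(x_s,u)<\beta$ for arbitrarily small $s>0$. Since $x=(x_s+sz)/(1+s)$, it follows that $x\in R_u$ and, by convexity, that $a(x,u)\le\beta$. Hence $b(x,u)<\alpha$, as required.

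Proposition 3.1(b) and Theorem 5.2 give $U_l^f(a)\le U_l^f(b)\le L_k(b)$. Finally, suppose that $\max_{j\le k}a(x,y_j)<\alpha$. Moving $x$ slightly towards a point of $\bigcap_jR_{y_j}$ gives a point $x'$ with $\max_j b(x',y_j)<\alpha$. Thus $L_k(b)\le L_k(a)$. ∎

We now consider $k=l=1$. In the rest of this section, $X$ and $Y$ are convex subsets of arbitrary real vector spaces, and $a$ is quasiconvex in $x$ and quasiconcave in $y$. Closures are taken only in finite-dimensional affine subspaces.

**Definition 7.1** The function $a$ satisfies the *segment condition* if, for all $x_0,x_1\in X$ and $y_0,y_1\in Y$,
$$\inf_{x\in[x_0,x_1]}\max_{j=0,1}a(x,y_j)\le\sup_{y\in[y_0,y_1]}\min_{i=0,1}a(x_i,y).\tag{5}$$
A sequence $(x_r,y_r)_{r\ge1}$ in $X\times Y$ is a *Wald sequence* if there are $\alpha<\beta$ such that, for all $r$,
$$a(\cdot,y_r)\ge\beta\ \text{ on }\operatorname{conv}\{x_1,\dots,x_r\},\qquad a(x_{r+1},\cdot)\le\alpha\ \text{ on }\operatorname{conv}\{y_1,\dots,y_r\}.$$

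**Lemma 7.1** *Assume the segment condition. Let $F\subset X$ be finite, let $y_0,y_1\in Y$, and let $\gamma<\delta$. Suppose that $\max\{a(\cdot,y_0),a(\cdot,y_1)\}>\delta$ holds on $F$, and also on every segment $[x,x']$ with $x,x'\in F$, $a(x,y_0)\le\delta$ and $a(x',y_1)\le\delta$. Then $a(\cdot,y)>\gamma$ on $F$ for some $y\in[y_0,y_1]$.*

**Proof** For $x\in F$, the set $\{y\in[y_0,y_1]:a(x,y)>\gamma\}$ is an interval containing $y_0$ or $y_1$. If the intervals of $x$ and $x'$ share neither endpoint, then $[x,x']$ is one of the segments in the hypothesis, and (5) gives a common point. So the intervals meet pairwise, and therefore all of them meet. ∎

**Theorem 7.2** *Let $a$ be quasiconvex in $x$ and quasiconcave in $y$. The segment condition holds if and only if, for all nonempty finite $F\subset X$ and $G\subset Y$,*
$$\inf_{x\in\operatorname{conv}F}\max_{y\in G}a(x,y)\le\sup_{y\in\operatorname{conv}G}\min_{x\in F}a(x,y).\tag{6}$$

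**Proof** Inequality (5) is a special case of (6). Conversely, assume (5), and let $\beta$ be smaller than the left side of (6). Put $P:=\operatorname{conv}F$. Call a compact convex set $C\subset P$ *good* if, for each finite $F'\subset C$ and each $\gamma<\beta$, some $y\in\operatorname{conv}G$ satisfies $a(\cdot,y)>\gamma$ on $F'$. The empty set is good. We must show that $P$ is good.

For $y_0\in G$, put
$$C[y_0]:=\operatorname{cl}\{x\in C:a(x,y_0)\le\beta\}.$$
We claim that $C$ is good whenever $C':=C[y_0]$ is good.

Let $F'\subset C$ be finite and let $\gamma<\delta<\beta$. For $x\in F'\cap C'$ and $x'\in F'\setminus C'$, write $C'\cap[x,x']=[x,c(x,x')]$. Choose $y_1\in\operatorname{conv}G$ with $a(\cdot,y_1)>\delta$ on $F'\cap C'$ and at all the points $c(x,x')$. Since $a(\cdot,y_0)>\beta$ on $C\setminus C'$, the maximum of the two sections exceeds $\delta$ on $F'$.

Let $x,x'\in F'$ satisfy $a(x,y_0)\le\delta$ and $a(x',y_1)\le\delta$. Then $x\in C'$ and $x'\notin C'$. Suppose both sections are at most $\delta$ at some $z\in[x,x']$. Then $z\in C'$, so $c(x,x')\in[z,x']$. Quasiconvexity gives $a(c(x,x'),y_1)\le\delta$, contrary to the choice of $y_1$. Lemma 7.1 therefore applies and proves the claim.

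Starting from $C_0=P$, apply the operations $C\mapsto C[y]$, $y\in G$, in cyclic order. This gives compact convex sets $C_0\supset C_1\supset\cdots$. If none is empty, their dimension is eventually constant. Take a full cycle during which it is constant, and a relative interior point $x$ of the last set. Then $x$ is relatively interior to every set of the cycle. A convex set contains the relative interior of its closure, so $a(x,y)\le\beta$ for all $y\in G$. This contradicts the choice of $\beta$. Hence some $C_r$ is empty, and the claim shows that $P$ is good. ∎

**Remark 7.1** Given a real matrix $M$, define $a(x,y):=M_{ij}$ on a product of two simplices, where $i$ and $j$ index the first nonzero coordinates of $x$ and $y$. Theorem 7.2 then yields Shapley's theorem [18] that a matrix has a saddle point if all its $2\times2$ submatrices have one.

**Theorem 7.3** *Let $X,Y$ be convex subsets of real vector spaces, and let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex in $x$ and quasiconcave in $y$. The following conditions are equivalent:*

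*(i) $a$ satisfies the segment condition and has no Wald sequence;*

*(ii) $\sup_{Y'}\inf_{X'}a=\inf_{X'}\sup_{Y'}a$ for all nonempty convex $X'\subset X$ and $Y'\subset Y$.*

**Proof** Write $v^-(X',Y')\le v^+(X',Y')$ for the two values in (ii).

(ii) ⇒ (i). The equality on two segments implies (5). A Wald sequence would give $v^-\le\alpha<\beta\le v^+$ on the convex hulls of $\{x_r\}$ and $\{y_r\}$.

(i) ⇒ (ii). There are no nonempty convex sets $X',Y'$ and levels $\alpha<\beta$ such that
$$\begin{aligned}&\text{every polytope }P\subset X'\text{ admits }y\in Y'\text{ with }a(\cdot,y)\ge\beta\text{ on }P,\\&\text{every polytope }Q\subset Y'\text{ admits }x\in X'\text{ with }a(x,\cdot)\le\alpha\text{ on }Q.\end{aligned}\tag{7}$$
Indeed, choosing points alternately would produce a Wald sequence.

Suppose (ii) fails. Among the pairs with $v^-<v^+$, choose one with as many finite-dimensional factors as possible, and rename it $(X,Y)$. This choice, condition (5) and the impossibility of (7) are preserved when the variables are exchanged and $a$ is replaced by $-a$. So Steps 1 and 2 below also hold in dual form. We call a nonempty family of sets *directed* if the intersection of any two members contains a member.

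*Step 1.* Let $X_1\subset X$ and $Y_1\subset Y$ be nonempty and convex, let $\beta<v^+(X_1,Y_1)$, and let $\mathcal C$ be a directed family of nonempty subsets of $X_1$. We find a convex set $X_2\subset X_1$, meeting every member of $\mathcal C$, such that
$$\text{every polytope }P\subset X_2\text{ admits a finite }G\subset Y_1\text{ with }\max_{y\in G}a(\cdot,y)>\beta\text{ on }P.\tag{8}$$

If $X$ is infinite-dimensional, the choice of $(X,Y)$ gives $v^-(P,Y_1)=v^+(P,Y_1)>\beta$ for every polytope $P\subset X_1$. So $X_2=X_1$ works.

Otherwise, choose a convex $X'\subset X_1$ of least dimension that meets every member of $\mathcal C$. The convex sets $A_y:=\{x\in X':a(x,y)\le\beta\}$, $y\in Y_1$, have empty intersection. Hence the convex set $K:=\bigcap_y\operatorname{cl}A_y$ has empty interior in $\operatorname{aff}X'$.

If $K=\emptyset$, put $X_2=X'$. If not, $K$ lies in a hyperplane $H$ of $\operatorname{aff}X'$. Split $X'$ into $X'\cap H$ and its parts in the two open half-spaces. Since $\mathcal C$ is directed, one of the three parts meets every member of $\mathcal C$. Call it $X_2$. By minimality it is not $X'\cap H$. In both cases $X_2\cap K=\emptyset$, and (8) follows from the compactness of $P$.

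*Step 2.* We show that, for nonempty convex $X_1\subset X$ and nonempty finite $G\subset Y$,
$$\max_{y\in G}a(\cdot,y)>\delta\text{ on }X_1\quad\Longrightarrow\quad v^-(X_1,\operatorname{conv}G)\ge\delta.\tag{9}$$

This is clear for one point. Let $G=\{y_0,y_1\}$ and $y_t:=(1-t)y_0+ty_1$. Suppose that
$$v^-(X_1,[y_0,y_1])<\alpha<\beta<\gamma<\delta.$$
By Lemma 7.1, the intervals $J_x:=\{t\in[0,1]:a(x,y_t)>\gamma\}$, $x\in X_1$, have the finite intersection property. Let $\tau$ belong to all their closures.

Some $x^*\in X_1$ has $a(x^*,y_\tau)<\alpha$. So $J_{x^*}$ lies strictly on one side of $\tau$, say in $]\tau,1]$. Every $J_x$ meets $J_{x^*}$ and has $\tau$ in its closure. It therefore contains all $t>\tau$ sufficiently close to $\tau$. By quasiconcavity, for $x\in X_1$, $\lambda\le\gamma$ and $\tau<s\le t\le1$,
$$a(x,y_s)\le\lambda\quad\Longrightarrow\quad a(x,y_t)\le\lambda.\tag{10}$$

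Put $Y_1:=\{y_t:\tau<t\le1\}$. Then $v^+(X_1,Y_1)\ge\gamma>\beta$. The sets $C_t:=\{x\in X_1:a(x,y_t)\le\alpha\}$, $\tau<t\le1$, are nonempty, and they form a chain by (10). Let $X_2$ be given by Step 1 for this chain.

For a polytope $P\subset X_2$, let $y_s$ be the point of least parameter in the finite set provided by (8). By (10), $a(\cdot,y_s)>\beta$ on $P$. A polytope in $Y_1$ is a segment $[y_s,y_t]$ with $\tau<s\le t$, and any $x\in X_2\cap C_s$ has $a(x,\cdot)\le\alpha$ on it. Thus $X_2,Y_1$ satisfy (7), a contradiction. This proves (9) for two points.

For larger $G$ we use induction. Take $y_0\in G$ and $X':=\{x\in X_1:a(x,y_0)\le\delta\}$. If $X'=\emptyset$, we are done. Otherwise, for each $\delta'<\delta$, the induction hypothesis gives $y_1\in\operatorname{conv}(G\setminus\{y_0\})$ with $a(\cdot,y_1)>\delta'$ on $X'$. The two-point case gives $v^-(X_1,[y_0,y_1])\ge\delta'$, and (9) follows.

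*Step 3.* Choose
$$v^-(X,Y)<\alpha_0<\alpha<\beta<\beta_0<\beta_1<v^+(X,Y).$$
For nonempty finite $F\subset X$, the set $\{y\in Y:\min_{x\in F}a(x,y)\ge\beta_1\}$ is nonempty, by the dual of (9). These sets form a directed family. The dual of Step 1, at the level $\alpha_0$, gives a convex $Y_2\subset Y$ meeting all of them. In particular, $v^+(X,Y_2)\ge\beta_1$.

By the duals of (8) and (9), for every polytope $Q\subset Y_2$ the set $\{x\in X:a(x,\cdot)\le\alpha\text{ on }Q\}$ is nonempty. These sets also form a directed family. Step 1, applied to $X,Y_2$ at the level $\beta_0$, gives a convex $X_2$ meeting all of them.

By (8) and (9), every polytope $P\subset X_2$ admits $y\in Y_2$ with $a(\cdot,y)\ge\beta$ on $P$. So $X_2,Y_2$ satisfy (7), a contradiction. ∎

**Remark 7.2** Neither part of (i) can be omitted. The function in Example 3.1(3) has only two distinct sections $a(x,\cdot)$, and hence no Wald sequence. The function $x+y$ on $\mathbb R\times\mathbb R$ satisfies (5). The minimax equality fails for both.

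## 8 Conclusions

For extended real-valued convex–concave functions that are lsc in $x$ on a compact convex set, with $y\in\mathbb R^m$, the Kneser–Fan equality is replaced by the inequalities $U_l\le L_k$ with $kl>m$. No other pair $(k,l)$ works in general. The finite form of these inequalities needs only quasiconcavity in $y$ and the hereditary intersection property, so it also applies to the abstract convex functions of Example 3.1. For quasiconvex–quasiconcave functions, the equality on all products of convex subsets is characterized by the segment condition and the absence of Wald sequences.

We have not determined all pairs $(k,l)$ for which $U_l^f\le L_k$ holds for every convex–concave function on $\mathbb R^n\times\mathbb R^m$, with no further assumption. Helly's theorem covers $k>n$ and $l>m$. In the remaining range, Example 6.1 and its transpose show that $kl>\max\{n,m\}$ is necessary.
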